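# Saturation of learning and approximation by Gaussians under general isometric embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract** A Gaussian kernel sees a Riemannian manifold only through an embedding into a Euclidean space. In this paper we determine how the regularity of the embedding limits approximation and learning. Let $X$ be a connected closed $C^\infty$ Riemannian manifold of dimension $d$, and let $\Phi$ be a $C^1$ isometric embedding. For $0<s\le2$, Gaussian convolution has order $O(\sigma^s)$ on Lipschitz $s$ functions if and only if $\Phi\in C^{1,s/2}$. If $\Phi$ has Hölder smoothness $\beta>1$, the Gaussian reproducing kernel Hilbert spaces approximate functions of smoothness $s$ with order $\min\{s,\beta^*\}$, where $\beta^*=\min\{2\beta-1,\beta+1\}$. Our main result shows that this is the limit. Every $X$ has an isometric embedding of smoothness $\beta$ under which no nonconstant function of smoothness $s>\beta^*$ is approximated with a higher order by elements of polynomially bounded norm. For this embedding, each such function and uniform inputs, the regularization error with flexible variances has the exact exponent $2\beta^*/(2\beta^*+d)$. Under random sign noise, this is also the exact learning exponent of optimally tuned Gaussian regularized least squares, provided the regularization parameter is at least a fixed negative power of the sample size.

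**Keywords** Learning theory · Gaussian kernels · Isometric embeddings · Saturation · Regularization error

**Mathematics Subject Classifications** 68T05 · 41A40 · 62G08 · 53C42

## 1 Introduction and main results

In manifold learning, the smoothness of a function is measured on a low-dimensional manifold, while a kernel is computed from the coordinates of a surrounding Euclidean space. Ye and Zhou [13] showed that Gaussians approximate and learn Lipschitz functions on a $C^\infty$ submanifold at rates governed by its intrinsic dimension. They remarked that they did not know how to carry out the analysis for a general embedding of the kind provided by Nash's theorem.

For a $C^\infty$ isometric embedding, one can identify the manifold with its image. The question therefore concerns embeddings of finite regularity, which are abundant [7]. Our aim is to find how far the theory extends to them and to construct an example that marks its limit.

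Throughout, $X$ is a connected compact $C^\infty$ Riemannian manifold without boundary, of dimension $d\ge1$, with distance $d_X$ and volume measure $V$. The map $\Phi:X\to\mathbb R^n$ is an *isometric embedding*: it is injective and $C^1$, and its differential preserves the lengths of tangent vectors. For $\sigma>0$ put

$$K_\sigma(x,y)=\exp\Big\{-\frac{\|\Phi(x)-\Phi(y)\|^2}{2\sigma^2}\Big\},\qquad I_\sigma f(x)=\frac1{(\sqrt{2\pi}\sigma)^d}\int_XK_\sigma(x,y)f(y)\,dV(y).$$

As in [13], we call $\sigma$ the variance.

**Definition 1** Write $s>0$ as $s=q+\alpha$, with an integer $q\ge0$ and $0<\alpha\le1$. We denote by $\mathrm{Lip}(s)$ the Hölder space $C^{q,\alpha}(X)$, normed by means of a fixed finite atlas. The same notation is used for vector-valued maps. This space does not depend on $\Phi$.

Our first result identifies the embeddings for which Theorem 1 of [13] remains true.

**Theorem 1** *Let $\Phi$ be an isometric embedding and $0<s\le2$. The following are equivalent.*

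(a) *There is $C$ such that $\|I_\sigma f-f\|_{C(X)}\le C\|f\|_{\mathrm{Lip}(s)}\sigma^s$ for all $f\in\mathrm{Lip}(s)$ and $0<\sigma\le1$.*

(b) *$\|I_\sigma1-1\|_{C(X)}=O(\sigma^s)$ as $\sigma\to0$.*

(c) *$\Phi\in\mathrm{Lip}(1+s/2)$.*

A learning algorithm can use the whole reproducing kernel Hilbert space $(\mathcal H_{K_\sigma},\|\cdot\|_{K_\sigma})$ of $K_\sigma$. The approximation power of this space is governed by a different number. For $\beta>1$ define

$$\beta^*=\min\{2\beta-1,\ \beta+1\}.$$

**Theorem 2** *Let $\Phi\in\mathrm{Lip}(\beta)$ be an isometric embedding with $\beta>1$. Let $s>0$ and $r=\min\{s,\beta^*\}$. For every $f\in\mathrm{Lip}(s)$ and $0<\sigma\le1$ there is $f_\sigma\in\mathcal H_{K_\sigma}$ with*

$$\|f_\sigma-f\|_{C(X)}\le C\|f\|_{\mathrm{Lip}(s)}\sigma^r,\qquad \|f_\sigma\|_{K_\sigma}\le C\|f\|_{\mathrm{Lip}(s)}\sigma^{-d/2},$$

*where $C$ does not depend on $f$ or $\sigma$.*

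Since $\beta^*>\beta$, Gaussians exploit more smoothness than the embedding is assumed to have. For example, every $C^{1,1}$ isometric embedding allows order $3$. Our main result says that $\beta^*$ cannot be increased, on any manifold, even for one nonconstant smooth function.

**Theorem 3** *For every $X$ and every $\beta>1$ there is an isometric embedding $\Phi\in\mathrm{Lip}(\beta)$, into some $\mathbb R^n$, with the following property. Let $f\in\mathrm{Lip}(s)$ be nonconstant, with $s>\beta^*$, and let $A,\epsilon>0$. Then for all sufficiently small $h>0$,*

$$\|f_\sigma-f\|_{L^1(X)}\ge h^{\beta^*+\epsilon}\qquad\text{whenever }\ \sigma\ge h,\ \ f_\sigma\in\mathcal H_{K_\sigma},\ \ \|f_\sigma\|_{K_\sigma}\le h^{-A}.$$

Some bound on the norm is necessary, because each $\mathcal H_{K_\sigma}$ is dense in $C(X)$.

We now turn to regression. Let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The regularization error of Gaussians with flexible variances [13, 14] is

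$$\mathcal D(\lambda)=\inf_{\sigma>0}\ \inf_{f\in\mathcal H_{K_\sigma}}\Big\{\|f-f_\rho\|^2_{L^2_{\rho_X}}+\lambda\|f\|_{K_\sigma}^2\Big\}.$$

**Corollary 1** *Under the assumptions of Theorem 2, if $f_\rho\in\mathrm{Lip}(s)$, then $\mathcal D(\lambda)=O(\lambda^{2r/(2r+d)})$. If $\Phi$ is the embedding of Theorem 3, $\rho_X=V/V(X)$, and $f_\rho\in\mathrm{Lip}(s)$ is nonconstant with $s>\beta^*$, then*

$$\lim_{\lambda\to0}\frac{\log\mathcal D(\lambda)}{\log\lambda}=\frac{2\beta^*}{2\beta^*+d}.$$

By Theorem 4 of [13], on a smooth submanifold with uniform inputs, polynomial decay for a single Gaussian forces $f_\rho$ to be $C^\infty$. Corollary 1 gives a barrier for flexible variances: under our embedding, decay with any larger exponent forces a $C^\infty$ regression function to be constant.

Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from $\rho$, let

$$f_{\mathbf z,\sigma,\lambda}=\arg\min_{f\in\mathcal H_{K_\sigma}}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|^2_{K_\sigma}\Big\}.$$

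**Theorem 4** (a) *Under the assumptions of Theorem 2, let $f_\rho\in\mathrm{Lip}(s)$ and $|y|\le M$ almost surely. With $\sigma=m^{-1/(2r+d)}$ and $\lambda=1/m$,*

$$\mathbb E\|f_{\mathbf z,\sigma,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}=O\big(m^{-\frac{2r}{2r+d}}\log^nm\big).$$

(b) *Let $\Phi$ be the embedding of Theorem 3 and $\rho_X=V/V(X)$. Let $f_\rho\in\mathrm{Lip}(s)$ be nonconstant, with $s>\beta^*$. Let $y=f_\rho(x)+\varepsilon$, where $\varepsilon$ is a uniform random sign independent of $x$. Then for all $A,\epsilon>0$, with probability tending to one as $m\to\infty$,*

$$\inf_{\sigma>0,\ \lambda\ge m^{-A}}\|f_{\mathbf z,\sigma,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\ \ge\ m^{-\frac{2\beta^*}{2\beta^*+d}-\epsilon}.$$

Part (b) concerns one fixed distribution and covers every rule for choosing parameters in the stated range. In particular, it covers cross-validation and the multi-kernel scheme of [13], which minimizes the regularized empirical error over $\sigma$. The loss is caused by the embedding: for the same $\rho$ and a $C^\infty$ embedding, part (a) gives the exponent $2s/(2s+d)$. We do not claim that the multi-kernel scheme attains the rate in (a), or that (b) holds for arbitrary algorithms.

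Let us compare these results with the literature. Yang and Dunson [12] treat $C^\beta$ submanifolds and reach smoothness $s\le\min\{2,\beta-1\}$. Hamm and Steinwart [4] allow rough supports but measure smoothness in the ambient space; here a standard extension of $f\circ\Phi^{-1}$ gives them the order $\min\{s,\beta\}$. Tang, Wu, Cheng and Dunson [10] obtain all orders $s$, with the norm bound $\sigma^{-d/2}$, and Lei, Shi and Yuan [6] extend this to Besov spaces. Both works assume a smooth embedding. Theorem 2 passes the thresholds $\beta-1$ and $\beta$ when the intrinsic metric is smooth. Theorem 3 shows that the saturation removed in [6, 10] returns at every finite regularity, and gives its exact order.

## 2 Ideas and facts on isometric embeddings

This section explains the origin of $\beta^*$ and proves the geometric estimate behind Theorem 2. The letters $C,c$ denote positive constants that are independent of points, scales and the sample size.

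### 2.1 Some ideas from plane curves

The following picture is only motivation. Put a bump of width $\ell$ and height $\ell^\beta$ on a curved plane arc. The first variation of length has size $\ell^{\beta+1}$, and the second has size $\ell^{2\beta-1}$. After the bump the curve returns to its old track, but its arc length has been shifted by about $\ell^{\beta^*}$. A smooth function of arc length registers this shift. An ambient function that varies slowly on the scale $\ell$ does not.

Creating length by small oscillations is the idea of Nash [7], and bumps are used for lower bounds on distance estimation in [1]. The difficulty here is that an approximant may have very large derivatives transverse to the manifold, and could use them to read off the shifts. Section 4 excludes this.

For the upper bound we must show that the shift is never larger than $\ell^{\beta^*}$. The quadratic gain in the isometry equation is familiar from rigidity theory [3]. We combine it with an elementary argument of Korn type, which bounds a displacement by its strain (compare [5]).

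### 2.2 Gaussian spaces

A $C^1$ embedding of a compact manifold is bi-Lipschitz, so

$$c\,d_X(x,y)\le\|\Phi(x)-\Phi(y)\|\le d_X(x,y).\tag{1}$$

Consequently,

$$\int_XK_\sigma(x,y)\,dV(y)\le C\sigma^d\quad(\sigma>0),\qquad\int_XK_\sigma(x,y)^2\,dV(y)\ge c\sigma^d\quad(\sigma\le1).\tag{2}$$

By [2] and [11, Theorem 10.12], the space $\mathcal H_{K_\sigma}$ consists of the functions $F\circ\Phi$ with

$$\|F\|_\sigma^2:=(2\pi)^{-n}(2\pi\sigma^2)^{-n/2}\int_{\mathbb R^n}|\widehat F(\xi)|^2e^{\sigma^2\|\xi\|^2/2}\,d\xi<\infty.\tag{3}$$

Here $\widehat F(\xi)=\int F(z)e^{-i\langle z,\xi\rangle}dz$. The norm of an element of $\mathcal H_{K_\sigma}$ is the minimum of $\|F\|_\sigma$ over its representatives. Fourier inversion and the Cauchy–Schwarz inequality give, for unit vectors $e$ and $j\ge0$,

$$|\partial_e^jF(z)|\le\sqrt{2^jj!}\;\sigma^{-j}\|F\|_\sigma.\tag{4}$$

### 2.3 Local approximation by ambient polynomials

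**Proposition 1** *Let $\Phi,s,r$ be as in Theorem 2, and let $\|f\|_{\mathrm{Lip}(s)}\le1$. For each $x\in X$ and $0<h\le1$ there is a polynomial $P_{x,h}$ on $\mathbb R^n$, of degree at most $\lceil r\rceil$ and with coefficients bounded by $C$, such that*

$$\big|f(y)-P_{x,h}(\Phi(y)-\Phi(x))\big|\le Ch^r\big(1+d_X(x,y)/h\big)^{\beta^*+1}\qquad\forall y\in X.\tag{5}$$

*Proof* We may assume that $h$ is below a small fixed constant, since otherwise $P_{x,h}=0$ works. Translate so that $\Phi(x)=0$. Use normal coordinates $u$ at $x$, on a ball of fixed radius, and let $g_{ij}$ be the metric. Below, "smooth" includes bounds on the derivatives of each order that are uniform in $x$ and $h$.

*Step 1: The strain.* Write $\Phi=T+R$, where $T$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$. Then $\|R(u)\|\le C\|u\|^\beta$ and $\|DR(u)\|\le C\|u\|^{\beta-1}$. Define a $C^1$ vector field $Y$ by $Y_i=\langle\partial_iT,R\rangle$, and put

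$$S_{ij}=\tfrac12\big(g_{ij}-\langle\partial_iT,\partial_jT\rangle\big).$$

The matrix $S$ is smooth and $S(0)=0$. Since $\langle\partial_i\Phi,\partial_j\Phi\rangle=g_{ij}$,

$$\tfrac12(\partial_iY_j+\partial_jY_i)=S_{ij}+\langle\partial_i\partial_jT,R\rangle-\tfrac12\langle\partial_iR,\partial_jR\rangle=S_{ij}+O(\|u\|^{\beta^*-1}).$$

Integration along the segment from $v$ to $u$ yields

$$\langle Y(u)-Y(v),u-v\rangle=E(u,v)+O\big((\|u\|+\|v\|)^{\beta^*+1}\big),\tag{6}$$

where

$$E(u,v)=\int_0^1\langle S(v+t(u-v))(u-v),u-v\rangle\,dt.$$

The function $E$ is smooth and symmetric in $u,v$.

*Step 2: The displacement.* Put $B(u,v)=E(u,0)+E(v,0)-E(u,v)$. Then $B(u,0)=B(0,v)=0$, and all derivatives of $B$ of order at most two vanish at the origin. Apply (6) to the pairs $(u,0)$, $(v,0)$ and $(u,v)$. Since $Y(0)=0$, we get

$$\langle Y(u),v\rangle+\langle Y(v),u\rangle=B(u,v)+O\big((\|u\|+\|v\|)^{\beta^*+1}\big).$$

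Take $v=he_i$, with $e_i$ a coordinate vector, and define

$$Z_i(u)=h^{-1}\big\{B(u,he_i)-\langle Y(he_i),u\rangle\big\}.$$

Because $B(u,0)=0$ and $\|Y(he_i)\|\le Ch^\beta$, the field $Z$ is smooth. Moreover $Z(0)=0$, $\|DZ(0)\|\le C(h+h^{\beta-1})$, and

$$\|Y(u)-Z(u)\|\le Ch^{-1}(\|u\|+h)^{\beta^*+1}.\tag{7}$$

*Step 3: Recovering the coordinates.* Let $G(u,z)=DT(u)^{\mathsf T}(z-T(u))-Z(u)$. This map is smooth, $G(0,0)=0$, and $D_uG(0,0)=-I-DZ(0)$. For small $h$, the inverse function theorem gives a smooth map $U$ with $U(G(u,z),z)=u$ on a ball of fixed radius. We have $G(u,\Phi(u))=Y(u)-Z(u)$. Hence, for $\|u\|\le t_0$ with a fixed $t_0>0$,

$$\|u-U(0,\Phi(u))\|\le C\|Y(u)-Z(u)\|.$$

Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $\lceil s\rceil-1$. Let $P_{x,h}$ be the Taylor polynomial of $z\mapsto Q(U(0,z))$ at $0$ of degree $\lceil r\rceil$. By (7), for $\|u\|\le t_0$,

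$$|f(u)-P_{x,h}(\Phi(u))|\le C\|u\|^r+Ch^{-1}(\|u\|+h)^{\beta^*+1},$$

which implies (5). For $d_X(x,y)>t_0$, the left side of (5) is bounded above and the right side is bounded below, so it suffices to enlarge $C$. □

## 3 Orders of approximation by Gaussians

We begin with the convolution operator.

*Proof of Theorem 1* Let $I^0_\sigma$ be defined like $I_\sigma$, with $d_X(x,y)$ in place of $\|\Phi(x)-\Phi(y)\|$. In normal coordinates at $x$ we have $dV=(1+O(\|u\|^2))du$. Also, $f(u)-f(0)$ is a linear function plus $O(\|f\|_{\mathrm{Lip}(s)}\|u\|^s)$. The linear term integrates to zero against the Gaussian on a ball, and the complement of the ball contributes an exponentially small amount. Thus $I_\sigma^0$ satisfies the estimate in (a).

By (1), the operator $I_\sigma-I_\sigma^0$ has a nonnegative kernel. Its norm on $C(X)$ is therefore $\|I_\sigma1-I^0_\sigma1\|_{C(X)}$. So (a) and (b) are both equivalent to

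$$\|I_\sigma1-I_\sigma^01\|_{C(X)}=O(\sigma^s).\tag{8}$$

Put $\Delta(x,y)=d_X(x,y)^2-\|\Phi(x)-\Phi(y)\|^2$. The mean value theorem gives

$$\frac{\Delta}{2\sigma^2}\,e^{-d_X^2/(2\sigma^2)}\le K_\sigma-e^{-d_X^2/(2\sigma^2)}\le\frac{\Delta}{2\sigma^2}\,K_\sigma.\tag{9}$$

Assume (c). Let $\gamma:[0,t]\to X$ be a unit speed minimizing geodesic from $x$ to $y$, and let $\tau=(\Phi\circ\gamma)'$. Since $\|\tau\|=1$,

$$\Delta(x,y)=\frac12\int_0^t\!\!\int_0^t\|\tau(a)-\tau(b)\|^2\,da\,db\le Ct^{2+s}.$$

Now (1) and the upper bound in (9) give (8).

Conversely, assume (8), and put $\beta=1+s/2\le2$. The lower bound in (9) gives

$$\int_{d_X(x,y)\le\sigma}\Delta(x,y)\,dV(y)\le C\sigma^{d+2\beta}\qquad\forall x\in X.$$

If $p$ is the geodesic midpoint of $x$ and $y$, the parallelogram law and (1) show that

$$\|\Phi(x)-2\Phi(p)+\Phi(y)\|^2\le\Delta(x,y).$$

In a fixed chart, $p$ differs from the coordinate midpoint by $O(d_X(x,y)^2)$. The Cauchy–Schwarz inequality therefore gives, locally uniformly in $x$,

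$$\int_{\|u\|\le1}\|\Phi(x)-2\Phi(x+\sigma u)+\Phi(x+2\sigma u)\|\,du\le C\sigma^\beta.\tag{10}$$

Suppose $\beta=2$. Every mollification of $\Phi$ satisfies (10) with the same constant. Dividing by $\sigma^2$ and letting $\sigma\to0$ bounds its Hessian uniformly. Hence $\Phi\in C^{1,1}$.

Suppose $\beta<2$. Take a smooth probability density $\varphi$ supported in the unit ball, and define the commuting convolution operators

$$M_\sigma\Phi(x)=\int\{2\Phi(x+\sigma u)-\Phi(x+2\sigma u)\}\varphi(u)\,du.$$

By (10), $M_\sigma\Phi-\Phi=O(\sigma^\beta)$ locally uniformly. Hence

$$\Phi_\sigma:=(M_\sigma^2-M_{2\sigma}^2)\Phi=(M_\sigma+M_{2\sigma})(M_\sigma-M_{2\sigma})\Phi$$

satisfies $\|D^j\Phi_\sigma\|\le C\sigma^{\beta-j}$ for $j=0,1,2$. Locally, $\Phi$ is a smooth map plus the sum of the $\Phi_\sigma$ over small dyadic $\sigma$. Summing the bounds

$$\|D\Phi_\sigma(x)-D\Phi_\sigma(x')\|\le C\min\{\sigma^{\beta-1},\sigma^{\beta-2}\|x-x'\|\}$$

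proves (c). □

To prove Theorem 2, we join the polynomials of Proposition 1 by a band-limited partition of unity. An additional factor damps each piece in the normal directions.

*Proof of Theorem 2* Assume $\|f\|_{\mathrm{Lip}(s)}\le1$. Put $\alpha=\min\{\beta-1,1\}$, and fix an integer $L\ge r/\alpha$. Choose real Schwartz functions $\psi,\chi$ on $\mathbb R^n$ whose Fourier transforms are supported in the unit ball, with

$$\int\psi=1,\qquad|\chi(z)-1|\le C\|z\|^L.$$

The second requirement prescribes only finitely many moments of $\widehat\chi$. Poisson summation gives $\sum_{k\in\mathbb Z^n}\psi(z-k)=1$.

For $k\in\mathbb Z^n$, let $z_k=\Phi(x_k)$ be a point of $\Phi(X)$ nearest to $\sigma k$. Let $\Pi_k$ be the orthogonal projection onto the normal space at $z_k$. Define $F=\sum_kF_k$, where

$$F_k(z)=P_{x_k,\sigma}(z-z_k)\;\psi(z/\sigma-k)\;\chi(\Pi_k\zeta_k),\qquad\zeta_k=(z-z_k)/\sigma.$$

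*Step 1: The norm.* The vector $\sigma k-z_k$ is normal at $z_k$, so $\zeta_k$ and $z/\sigma-k$ have the same tangential part. It follows that

$$\operatorname{dist}(z,\Phi(X))/\sigma\le\|\zeta_k\|\le\|z/\sigma-k\|+\|\Pi_k\zeta_k\|.$$

The polynomial factor is at most $C(1+\|\zeta_k\|)^{\lceil r\rceil}$. The rapid decay of $\psi$ and $\chi$ then gives

$$|F_k(z)|\le C(1+\|z/\sigma-k\|)^{-n-1}\big(1+\operatorname{dist}(z,\Phi(X))/\sigma\big)^{-n-1}.$$

The set $\Phi(X)$ is covered by $C\sigma^{-d}$ balls of radius $\sigma$. Hence the series converges pointwise and in $L^2(\mathbb R^n)$, and $\|F\|_{L^2}^2\le C\sigma^{n-d}$. Each $\widehat F_k$ is supported in $\{\|\xi\|\le2/\sigma\}$, and so is $\widehat F$. By (3),

$$\|F\|_\sigma^2\le C\sigma^{-n}\|F\|^2_{L^2}\le C\sigma^{-d}.$$

*Step 2: The error.* Let $z=\Phi(y)$. The choice of $z_k$ and (1) give $d_X(x_k,y)\le C\sigma\|z/\sigma-k\|$. Also $\|\Pi_k(z-z_k)\|\le Cd_X(x_k,y)^{1+\alpha}$. Therefore

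$$|\chi(\Pi_k\zeta_k)-1|\le C\sigma^{r}(1+\|z/\sigma-k\|)^{2L}.$$

Together with (5), this yields

$$|F(z)-f(y)|\le C\sigma^r\sum_k|\psi(z/\sigma-k)|\,(1+\|z/\sigma-k\|)^{2L+\beta^*+1}\le C\sigma^r.$$

Thus $f_\sigma=F\circ\Phi$ has the required properties. □

## 4 An embedding on which Gaussians saturate

We construct a plane curve with sparse bumps on many scales, and then bend each coordinate axis of a smooth Nash embedding along this curve.

### 4.1 The curve

Fix a nonzero function $b\in C^\infty(\mathbb R)$, supported in $(0,1)$, with $b\ge0$ and $|b''|\le1/2$. For $k\ge2$ put

$$L_k=2^{-k^2},\qquad\ell_k=k^{-2}L_k,\qquad w_k(a)=k^{-2}\ell_k^\beta\sum_{j\in\mathbb Z}b\Big(\frac{a-jL_k}{\ell_k}\Big).$$

We call the intervals $[jL_k,jL_k+\ell_k]$ the *bumps of generation $k$*. Define

$$W_k(a)=-\frac{a^2}2+\sum_{i=2}^kw_i(a),\qquad W=\lim_{k\to\infty}W_k.$$

The $\mathrm{Lip}(\beta)$ norm of $w_k$ on $\mathbb R$ is $O(k^{-2})$, so $W$ is locally in $\mathrm{Lip}(\beta)$. Let

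$$\Lambda(a)=\int_0^a\sqrt{1+W'(t)^2}\,dt,\qquad\Gamma(\Lambda(a))=(a,W(a)).$$

Since $\Lambda'\ge1$, this defines an injective unit speed curve $\Gamma:\mathbb R\to\mathbb R^2$ that is locally in $\mathrm{Lip}(\beta)$. Define $\Lambda_k$ and $\Gamma_k$ in the same way from $W_k$. They are $C^\infty$.

The length added by a typical bump of generation $k$ has the order

$$\delta_k=\begin{cases}k^{-4}\ell_k^{2\beta-1},&1<\beta<2,\\ k^{-2}\ell_k^{\beta+1},&\beta\ge2.\end{cases}$$

In both cases, $\delta_k$ is $L_k^{\beta^*}$ times a fixed negative power of $k$.

Call $a^0\in\mathbb R$ *regular* if there is an integer $p\ge2$ such that

$$\operatorname{dist}(a^0,L_i\mathbb Z)>2\ell_i\qquad\forall i>p.\tag{11}$$

Because $\sum_i\ell_i/L_i<\infty$, the Borel–Cantelli lemma shows that almost every point is regular.

We need two lemmas, both proved in the Appendix. The first says that, near a regular point, most of the curve lies on a smooth curve, and the two arc lengths differ by a staircase function. The second says that staircases with independent frequencies satisfy no polynomial relation.

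**Lemma 1** *Let $a^0$ and $p$ satisfy (11). There is $\kappa>0$ with the following property. For each $Q>0$ there are sets $\mathcal B_k$ of measure $o(L_k)$ such that, for large $k$ and uniformly for $|a-a^0|\le QL_k$ with $a\notin\mathcal B_k$, we have $W(a)=W_p(a)$ and*

$$\Lambda(a)-\Lambda(a^0)=\Lambda_p(a)-\Lambda_p(a^0)+\delta_k\Big\{\kappa\big(\lfloor a/L_k\rfloor-\lfloor a^0/L_k\rfloor\big)+o(1)\Big\}.$$

**Lemma 2** *Let $\omega_1,\dots,\omega_N$ be linearly independent over $\mathbb Q$, and let $\kappa_j\ne0$ and $\theta_j$ be real numbers. If a polynomial $P$ on $\mathbb R^{1+N}$ satisfies*

$$P\big(u,\kappa_1\lfloor\theta_1+\omega_1u\rfloor,\dots,\kappa_N\lfloor\theta_N+\omega_Nu\rfloor\big)=0$$

*for almost every $u>0$, then $P=0$.*

### 4.2 The embedding

By Nash's theorem [8], there is a $C^\infty$ isometric embedding $\phi=(\phi_1,\dots,\phi_N):X\to\mathbb R^N$, for some $N\ge2$. Let $SX$ be the unit tangent bundle, with its Liouville measure. Call $(x,v)\in SX$ *good* if the points $a_j^0=\Lambda^{-1}(\phi_j(x))$ are all regular and the numbers

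$$\omega_j=\frac{d\phi_j(v)}{\Lambda'(a_j^0)},\qquad j=1,\dots,N,$$

are linearly independent over $\mathbb Q$.

These conditions say that $(\phi(x),d\phi(v))$ belongs to a certain subset of $\mathbb R^N\times S^{N-1}$. That subset has full measure. Indeed, almost every position satisfies the first condition, and for a fixed position the second excludes only countably many hyperplanes.

Compose $\phi$ with a uniformly random rotation and an independent Gaussian translation. Each fixed $(x,v)$ is then good with probability one. By Fubini's theorem, we may choose $\phi$ so that almost every $(x,v)$ is good. With this choice, define

$$\Phi=(\Gamma\circ\phi_1,\dots,\Gamma\circ\phi_N):X\to\mathbb R^{2N}.\tag{12}$$

This map is injective and belongs to $\mathrm{Lip}(\beta)$. It is isometric because $\Gamma$ has unit speed.

### 4.3 The lower bound

The next proposition applies to all smooth ambient functions. We write $\|F\|_{C^J}$ for the largest supremum norm of a partial derivative of $F$ of order at most $J$.

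**Proposition 2** *Let $\Phi$ be given by (12), and let $f\in\mathrm{Lip}(s)$ be nonconstant, with $s>\beta^*$. For every integer $J\ge1$ there is $c>0$ such that, for all large $k$,*

$$\|F\circ\Phi-f\|_{L^1(X)}+L_k^J\|F\|_{C^J}\ge c\,\delta_k\qquad\forall F\in C^\infty(\mathbb R^{2N}).$$

*Proof* Suppose not. Then, along a sequence $k\to\infty$, there are functions $F_k$ such that $E_k=F_k\circ\Phi-f$ satisfies

$$\|E_k\|_{L^1(X)}=o(\delta_k),\qquad L_k^J\|F_k\|_{C^J}=o(\delta_k).\tag{13}$$

We pass to subsequences without changing notation.

*Step 1: Choice of a geodesic.* The geodesic flow preserves the Liouville measure, so

$$\int_{SX}\int_0^\infty e^{-u}|E_k(\exp_x(L_kuv))|\,du\,d(x,v)=C\|E_k\|_{L^1(X)}=o(\delta_k).$$

Along a subsequence, the inner integral is $o(\delta_k)$ for almost every $(x,v)$. The set where $df(v)\ne0$ is open and nonempty. We can therefore fix a good $(x,v)$ with $df(v)\ne0$ such that, for $\gamma(t)=\exp_x(tv)$,

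$$\delta_k^{-1}E_k(\gamma(L_ku))\to0\quad\text{in measure on each interval }0\le u\le Q.\tag{14}$$

Choose $p$ so that (11) holds for all the points $a_j^0$. Let $\kappa_j$ be the corresponding constants from Lemma 1. We may assume that the fractional part of $a_j^0/L_k$ converges to some $\theta_j\in[0,1]$ for each $j$.

*Step 2: Separating the shifts from the position.* Define a $C^\infty$ map $\Theta:\mathbb R\times\mathbb R^N\to\mathbb R^{2N}$, independent of $k$, by

$$\Theta(t,\zeta)=\Big(\Gamma_p\big(\Lambda_p(a_j^0)+\phi_j(\gamma(t))-\phi_j(x)-\zeta_j\big)\Big)_{j=1}^N.$$

Put

$$H_k(u,\xi)=\delta_k^{-1}\big\{F_k(\Theta(L_ku,\delta_k\xi))-f(\gamma(L_ku))\big\}.$$

Expand $F_k\circ\Theta$ and $f\circ\gamma$ at the origin. Since $\delta_k\le L_k$, the Taylor remainders for bounded $(u,\xi)$ are $O(L_k^J\|F_k\|_{C^J})$ and $O(L_k^s)$. Both are $o(\delta_k)$, by (13) and $s>\beta^*$. So there are polynomials $P_k$ of degree at most $\max\{J,s\}$ with

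$$H_k-P_k\to0\quad\text{uniformly on bounded subsets of }\mathbb R^{1+N}.\tag{15}$$

No bound on their coefficients is asserted at this point.

*Step 3: The staircase.* Let $a_j^k(u)=\Lambda^{-1}(\phi_j(\gamma(L_ku)))$. Define $\xi^k(u)\in\mathbb R^N$ by

$$\delta_k\xi_j^k(u)=\Lambda(a_j^k(u))-\Lambda(a_j^0)-\Lambda_p(a_j^k(u))+\Lambda_p(a_j^0).$$

Fix $Q>0$. The functions $(a_j^k(u)-a_j^0)/L_k$ converge in $C^1[0,Q]$ to $\omega_ju$, and $\omega_j\ne0$. Hence Lemma 1 applies to all the points $a_j^k(u)$, except for a set of $u\in[0,Q]$ of measure $o(1)$. It follows that

$$\xi^k(u)\to\xi^\infty(u):=\big(\kappa_j\lfloor\theta_j+\omega_ju\rfloor\big)_{j=1}^N\quad\text{in measure on }[0,Q].$$

Outside the exceptional set, $\xi^k$ is uniformly bounded and $W(a_j^k(u))=W_p(a_j^k(u))$ for all $j$. The latter equality means that

$$\Phi(\gamma(L_ku))=\Theta(L_ku,\delta_k\xi^k(u)).$$

By (14) and (15), $P_k(u,\xi^k(u))\to0$ in measure on $[0,Q]$, for every $Q$.

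*Step 4: The contradiction.* We claim that $P_k\to0$ in the coefficient norm. Otherwise, along a subsequence, $\|P_k\|$ is bounded below and $P_k/\|P_k\|$ converges to a polynomial $P\ne0$. Step 3 gives $P(u,\xi^\infty(u))=0$ for almost every $u>0$, contrary to Lemma 2. This proves the claim. By (15), $H_k\to0$ uniformly on bounded sets.

Now take

$$u_k=\delta_k/L_k,\qquad\eta_k=\delta_k^{-1}\big(\phi(\gamma(\delta_k))-\phi(x)\big).$$

These points are bounded, and $\Theta(L_ku_k,\delta_k\eta_k)=\Theta(0,0)$. The terms containing $F_k$ therefore cancel in the difference

$$H_k(0,0)-H_k(u_k,\eta_k)=\frac{f(\gamma(\delta_k))-f(x)}{\delta_k}.$$

The left side tends to $0$, while the right side tends to $df(v)\neq0$. □

*Proof of Theorem 3* Use the embedding (12). Put $\eta=\epsilon/(2\beta^*)$, and choose an integer $J$ with $\eta J>A+(1+\eta)\beta^*$. For small $h$, let $k$ be the least integer with $L_k\le h^{1+\eta}$. Since $\log L_k/\log L_{k-1}\to1$, we have

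$$\delta_k=h^{(1+\eta)\beta^*+o(1)}.$$

Write $f_\sigma=F\circ\Phi$ with $\|F\|_\sigma\le h^{-A}$. By (4) and $\sigma\ge h$,

$$L_k^J\|F\|_{C^J}\le Ch^{\eta J-A}=o(\delta_k).$$

Proposition 2 now gives $\|f_\sigma-f\|_{L^1(X)}\ge c\delta_k/2\ge h^{\beta^*+\epsilon}$ for all small $h$. □

## 5 Regularization errors and learning rates

In this section $\|\cdot\|_2$ denotes the norm of $L^2_{\rho_X}$.

*Proof of Corollary 1* The upper bound follows from Theorem 2 with $\sigma=\lambda^{1/(2r+d)}$.

For the lower bound, fix $\theta$ with $2\beta^*/(2\beta^*+d)<\theta<1$. Suppose that, for arbitrarily small $\lambda$, there are $\sigma$ and $f_\sigma\in\mathcal H_{K_\sigma}$ with

$$\|f_\sigma-f_\rho\|_2^2+\lambda\|f_\sigma\|^2_{K_\sigma}\le\lambda^\theta.$$

By (2) and Schur's test, the integral operator of $K_\sigma$ on $L^2_{\rho_X}$ has norm at most $C\sigma^d$. So for small $\lambda$,

$$\tfrac14\|f_\rho\|_2^2\le\|f_\sigma\|_2^2\le C\sigma^d\|f_\sigma\|^2_{K_\sigma}\le C\sigma^d\lambda^{\theta-1}.$$

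Thus $\sigma\ge h:=c\lambda^{(1-\theta)/d}$, and $\|f_\sigma\|_{K_\sigma}\le h^{-d}$ for small $\lambda$. Theorem 3 gives $\lambda^\theta\ge ch^{2\beta^*+2\epsilon}$. Choose $\epsilon$ so small that $\theta d>(1-\theta)(2\beta^*+2\epsilon)$. Letting $\lambda\to0$ gives a contradiction. □

The upper bound in Theorem 4 uses the leave-one-out method; see [15] for this approach to kernel algorithms.

*Proof of Theorem 4(a)* Draw $m+1$ observations. Let $\mathbf K$ be their kernel matrix, and put

$$H=\mathbf K(\mathbf K+I)^{-1},\qquad\mathbf f=(f_\rho(x_i))_i,\qquad\varepsilon_i=y_i-f_\rho(x_i).$$

Let $f^{(i)}$ be the estimator computed without observation $i$. If $y_i$ is replaced by $f^{(i)}(x_i)$, then $f^{(i)}$ minimizes $\sum_{j=1}^{m+1}(f(x_j)-y_j)^2+\|f\|_{K_\sigma}^2$. Hence

$$(1-H_{ii})\big(f^{(i)}(x_i)-f_\rho(x_i)\big)=((H-I)\mathbf f)_i+\sum_{j\ne i}H_{ij}\varepsilon_j.$$

Also $1-H_{ii}=((\mathbf K+I)^{-1})_{ii}\ge1/(\mathbf K_{ii}+1)=1/2$. Squaring, taking expectations and averaging over $i$, we obtain

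$$\mathbb E\|f_{\mathbf z,\sigma,\lambda}-f_\rho\|_2^2\le\frac4{m+1}\,\mathbb E\big\{\|(I-H)\mathbf f\|^2+M^2\operatorname{tr}H\big\}.\tag{16}$$

The vector $H\mathbf f$ is the regularized fit to the noiseless data. Comparison with the function of Theorem 2 gives $\|(I-H)\mathbf f\|^2\le C(m\sigma^{2r}+\sigma^{-d})$.

To bound the trace, cover $\Phi(X)$ by $C\sigma^{-d}$ balls of radius $\sigma$. In the space (3), consider the functions whose derivatives of order less than $J$ vanish at all the centers. They form a closed subspace of codimension at most $C\sigma^{-d}J^n$. By (4) and Taylor's formula, they satisfy $|F|^2\le(2^J/J!)\|F\|_\sigma^2$ on $\Phi(X)$.

The associated orthogonal decomposition writes $\mathbf K=\mathbf K_1+\mathbf K_2$, with both terms positive semidefinite and

$$\operatorname{rank}\mathbf K_1\le C\sigma^{-d}J^n,\qquad\operatorname{tr}\mathbf K_2\le(m+1)2^J/J!.$$

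Weyl's inequalities give $\operatorname{tr}H\le\operatorname{rank}\mathbf K_1+\operatorname{tr}\mathbf K_2$. Taking $J$ of order $\log m$ yields $\operatorname{tr}H\le C\sigma^{-d}\log^nm$. Substitution into (16) proves the assertion. □

For the lower bound we use the following small ball inequality [9, Corollary 2.4]. If $\boldsymbol\varepsilon$ is a vector of independent uniform signs, $B\neq0$ is a fixed matrix and $w$ is a fixed vector, then

$$\mathbb P\big\{\|B\boldsymbol\varepsilon-w\|<\tfrac12\|B\|_{HS}\big\}\le2\exp\big(-c\|B\|_{HS}^2/\|B\|^2\big).\tag{17}$$

Here $c$ is an absolute constant and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

*Proof of Theorem 4(b)* Put $h=m^{-1/(2\beta^*+d)}$ and $M=\|f_\rho\|_{C(X)}+1$. Write $\hat f=f_{\mathbf z,\sigma,\lambda}$. Comparison with the zero function gives $\|\hat f\|^2_{K_\sigma}\le M^2/\lambda\le M^2m^A$. For $\sigma\ge h$, the assertion thus follows from Theorem 3. It remains to treat $\sigma<h$.

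Take a maximal separated subset of $X$ with spacing $(\log m/m)^{1/d}$. By Chernoff's inequality, with probability tending to one, each ball of that radius about one of its points contains at most $C\log m$ inputs. On this event, every ball of radius $t$ contains at most $C(mt^d+\log m)$ inputs. Summing over annuli and using (1), we get

$$\sup_{x\in X}\sum_{i=1}^mK_\sigma(x,x_i)\le R_\sigma:=C(m\sigma^d+\log m)\qquad\forall\,0<\sigma\le1.\tag{18}$$

Fix inputs satisfying (18). Let $\mathbf K$ be their kernel matrix and $\mu=m\lambda$. Then

$$\hat f=\mathcal S\mathbf a:=\sum_ia_iK_\sigma(\cdot,x_i),\qquad\mathbf a=(\mathbf K+\mu I)^{-1}\mathbf y.$$

Put $C_1=1+2M/\|f_\rho\|_2$. We distinguish three cases.

*Case 1: $\mu\ge C_1R_\sigma$.* From $\mu\mathbf a=\mathbf y-\mathbf K\mathbf a$ we get $\max_i|a_i|\le M/(\mu-R_\sigma)$. Hence $\|\hat f\|_{C(X)}\le M/(C_1-1)=\|f_\rho\|_2/2$. So $\|\hat f-f_\rho\|_2\ge\|f_\rho\|_2/2$.

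*Case 2: $m\sigma^d\le h^{2\beta^*}$.* The union of the balls of radius $\sigma\log m$ about the inputs has measure $o(1)$. Since $\sum_i|a_i|\le M/\lambda$, outside this union we have $|\hat f|\le Mm^Ae^{-c\log^2m}=o(1)$. Again $\|\hat f-f_\rho\|_2\ge\|f_\rho\|_2/2$ for large $m$.

*Case 3: $h^{2\beta^*}\le m\sigma^d\le h^{-2\beta^*}$ and $m^{1-A}\le\mu\le C_1R_\sigma$.* This covers the remaining parameters, because $mh^d=h^{-2\beta^*}$. By (2), (18) and Schur's test, the operator $\mathcal S:\mathbb R^m\to L^2_{\rho_X}$ satisfies

$$\|\mathcal S\|^2_{HS}\ge cm\sigma^d,\qquad\|\mathcal S\|^2\le C\sigma^dR_\sigma.$$

Let $\mathcal T=\mathcal S(\mathbf K+\mu I)^{-1}$. Since $\|\mathbf K+\mu I\|\le(1+C_1)R_\sigma$, the singular values satisfy

$$s_j(\mathcal T)\ge\frac{s_j(\mathcal S)}{(1+C_1)R_\sigma}.$$

The singular value decomposition provides a contraction $\mathcal Q:L^2_{\rho_X}\to\mathbb R^m$ for which $B=\mathcal Q\mathcal T$ has exactly the singular values on the right. Then $\|\hat f-f_\rho\|_2\ge\|B\boldsymbol\varepsilon-w\|$, where $w$ does not depend on the noise. Moreover,

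$$\|B\|_{HS}^2\ge\frac{cm\sigma^d}{R_\sigma^2}\ge\frac{ch^{2\beta^*}}{\log^2m},\qquad\frac{\|B\|^2_{HS}}{\|B\|^2}\ge\frac{cm}{R_\sigma}\ge ch^{-d}.$$

By (17), for each fixed pair $(\sigma,\mu)$ we have $\|\hat f-f_\rho\|_2\ge ch^{\beta^*}/\log m$, except with probability at most $2\exp(-ch^{-d})$.

The parameters of this case lie in the rectangle $[m^{-2/d},1]\times[m^{1-A},Cm]$. Differentiating the kernel and the inverse matrix shows that $(\sigma,\mu)\mapsto\hat f\in C(X)$ is Lipschitz on this rectangle, with constant $m^{O(1)}$, uniformly in the data. Hence a set of $m^{O(1)}$ parameter pairs from this case approximates every such $\hat f$ within $1/m$. Since $1/m=o(h^{\beta^*}/\log m)$, a union bound over this set completes the proof. □

## Appendix

We give here the proofs of the two lemmas from Section 4.

*Proof of Lemma 1* Let $\Psi(t)=\sqrt{1+t^2}$, so that $0<\Psi''\le1$. For a bump $I$ of generation $i$, define its added length by

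$$e(I)=\int_I\{\Psi(W_i')-\Psi(W_{i-1}')\}.$$

Taylor's formula and an integration by parts give

$$e(I)=-\int_I\Psi''(W_{i-1}')\,W_{i-1}''\,w_i+\int_I(w_i')^2\int_0^1(1-t)\Psi''(W_{i-1}'+tw_i')\,dt.\tag{19}$$

We have $|W_{i-1}''|\le C(1+\ell_i^{\beta-2})$. Hence every bump satisfies

$$|e(I)|\le C(\ell_i^{\beta+1}+\ell_i^{2\beta-1})\le CL_i^{\beta^*}.\tag{20}$$

Let $\mathcal J_k=[a^0-QL_k,a^0+QL_k]$. Let $\mathcal B_k$ be the part of $\mathcal J_k$ covered by bumps of generations at least $k$. Its measure is at most

$$(2Q+2)L_k\sum_{i\ge k}i^{-2}=o(L_k).$$

For large $k$ we have $QL_k<\ell_{k-1}$. By (11), $\mathcal J_k$ then meets no bump of generation $i$ with $p<i<k$.

Let $a\in\mathcal J_k\setminus\mathcal B_k$. Neither $a$ nor $a^0$ lies in a bump of generation greater than $p$. In particular, $W(a)=W_p(a)$. Since $W_i'\to W'$ uniformly, the quantity

$$\Lambda(a)-\Lambda(a^0)-\Lambda_p(a)+\Lambda_p(a^0)$$

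equals $\operatorname{sgn}(a-a^0)$ times the sum of $e(I)$ over all bumps of generations at least $k$ between $a^0$ and $a$. By (20), the generations above $k$ contribute at most

$$CL_k\sum_{i>k}L_i^{\beta^*-1}\le CL_k^{\beta^*}2^{-2k(\beta^*-1)}=o(\delta_k).$$

The number of bumps of generation $k$ between the two points is $|\lfloor a/L_k\rfloor-\lfloor a^0/L_k\rfloor|\le Q+1$. On each of them $W_{k-1}=W_p$. So, uniformly over these bumps, the two terms of (19) equal

$$\Big(-\Psi''(W_p'(a^0))\,W_p''(a^0)\int b+o(1)\Big)k^{-2}\ell_k^{\beta+1}$$

and

$$\Big(\tfrac12\Psi''(W_p'(a^0))\int(b')^2+o(1)\Big)k^{-4}\ell_k^{2\beta-1}.$$

If $\beta<2$, the second term dominates and its leading coefficient is positive. If $\beta\ge2$, the first term dominates, and its leading coefficient is positive because

$$W_p''\le-1+\tfrac12\sum_{i\ge2}i^{-2}<0.$$

In both cases $e(I)=(\kappa+o(1))\delta_k$, with $\kappa>0$ independent of $Q$. This proves the lemma. □

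*Proof of Lemma 2* Suppose $P\ne0$. An invertible affine substitution gives the nonzero polynomial

$$\widetilde P(u,\eta)=P\big(u,\kappa_1(\theta_1+\omega_1u-\eta_1),\dots,\kappa_N(\theta_N+\omega_Nu-\eta_N)\big).$$

Let $D$ be its degree in $u$, and let $q(\eta)\not\equiv0$ be the coefficient of $u^D$. Let $\eta(u)$ be the vector of fractional parts of the numbers $\theta_j+\omega_ju$. By the hypothesis and continuity, $\widetilde P(u,\eta(u))=0$ whenever $u>0$ and $\eta(u)\in(0,1)^N$.

Fix $\eta\in(0,1)^N$. By Kronecker's theorem, there are $u_i\to\infty$ with $\eta(u_i)\to\eta$. Dividing $\widetilde P(u_i,\eta(u_i))=0$ by $u_i^D$ and passing to the limit gives $q(\eta)=0$. Thus $q$ vanishes on an open cube, which is a contradiction. □
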